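\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}[1]{[\![#1]\!]}
\newcommand{\go}{\mathsf{go}}
\newcommand{\dt}{\mathsf{det}}
\newcommand{\en}{\mathsf{end}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{Convergence of Unclipped BinaryConnect Is Undecidable\\ for Every Non-Quadratic Differentiable Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized networks are usually trained by the straight-through gradient method, which evaluates gradients at quantized weights and accumulates them in real latent weights. Its fixed points are known, but it is not known when they are reached.

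We study this question, for unclipped latent weights, in a very favorable case: the model is linear, the loss is convex and differentiable, and the minimizer over the whole box $[-1,1]^d$ is a binary vector and a strict fixed point. For the square loss the method reaches this vector almost surely from every start. For binary weights and \emph{every} non-quadratic loss, it is undecidable whether the method ever visits it. Our data sets have fixed dimension. On them, training from a standard Gaussian start finds the optimum with probability at least $0.99$ if a given program halts, and at most $0.01$ otherwise. This holds for all sufficiently small non-summable step sizes, all batch sizes, and deterministic or stochastic rounding. For Lipschitz losses, including logistic regression, it holds at every bit width. For binary weights and losses with continuous, positive, bounded curvature, batch ProxQuant with a slow homotopy solves all of these instances exactly.
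\end{abstract}

\section{Introduction}
Low-precision weights make neural networks cheap to store and evaluate. The standard way to train them is the straight-through gradient method, whose binary version is BinaryConnect~\cite{CBD}. It keeps a real vector $\theta_t$, rounds it to a vector $s_t$, and moves $\theta_t$ against the gradient at $s_t$.

Bai, Wang and Liberty~\cite{BWL} asked why such a method should work when it sees gradients only on a discrete set. They identified it with lazy projection, proposed the non-lazy alternative ProxQuant, and characterized the fixed points of BinaryConnect by a sign condition. If no point satisfies the condition, BinaryConnect cannot converge. This leaves the converse: \emph{when a fixed point exists, does the method find it?}

One expects a simple answer for convex losses. There, a strict fixed point is the unique minimizer over $[-1,1]^d$, so quantization costs nothing and the optimum is the solution of a convex program. We show that the answer is simple for the square loss, and that otherwise no algorithm can give it.

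The reason is a loss of symmetry. A gradient field has a symmetric Jacobian: weight $i$ acts on weight $j$ as strongly as $j$ acts on $i$. On a discrete set, however, a gradient can agree exactly with a linear field that is not symmetric. Every non-quadratic convex loss produces some asymmetry of this kind on $\{\pm1\}^2$. A chain of weights amplifies it, until a convex objective can wire its weights into an arbitrary directed circuit.

All our results concern linear models with a differentiable convex loss and unclipped latent weights.
\begin{itemize}
\item With binary weights, every non-quadratic loss can realize every affine update field, once auxiliary weights are eliminated. A non-affine Lipschitz loss can realize every update field on every finite grid (Section~\ref{sec:program}).
\item For the square loss, a strict fixed point is reached almost surely from every start, for all bounded non-summable step sizes (Section~\ref{sec:square}).
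\item For binary weights and any non-quadratic loss, or any finite grid and a non-affine Lipschitz loss, reaching a strict fixed point from a Gaussian start is undecidable. The same instances work for all small non-summable step sizes, batch sizes and rounding rules. When the optimum is reached, the time needed has no computable bound (Section~\ref{sec:undec}).
\item For binary weights and losses with continuous, positive, bounded curvature, batch ProxQuant with a slow homotopy finds the optimum of each of these instances (Section~\ref{sec:pq}).
\end{itemize}

\subsection{Prior work}
\paragraph{Methodologies}
BinaryConnect was introduced in~\cite{CBD}, with deterministic and stochastic rounding. Like~\cite{BWL}, we analyze it without clipping. Dockhorn et al.~\cite{Dock} relate it to the generalized conditional gradient method and extend it to proximal quantizers.

\paragraph{Theories}
For convex losses, Li et al.~\cite{Li} prove convergence up to an error proportional to the grid spacing. Long, Yin and Xin~\cite{LYX} study a two-layer model. They give a condition under which the best quantized vector recurs, and an example in which it is never visited. Jeong, Xin and Yin~\cite{JXY} give finite-sample guarantees for a planted model. Eamaz~\cite{Eamaz} shows that weights at rest certify an optimal last layer, and that weights in perpetual motion can have the best or the worst loss. These works do not determine when an existing fixed point is reached.

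\paragraph{Computation by dynamical systems}
Online gradient descent can encode polynomial-space computation~\cite{CRW}, and replicator dynamics in games is Turing complete~\cite{AFP}. Closest to our circuit are the undecidability of stability for the Skorokhod problem~\cite{GK}, and the robustly non-computable basins of attraction of~\cite{GZ}. We borrow two standard devices: alternating between two copies of the state under a clock~\cite{Bran}, and encoding a machine step by a piecewise linear network~\cite{SS}. The new difficulty is that we cannot choose the dynamics. It must come from a convex objective with a prescribed loss, start at random, and tolerate gradient noise that accumulates without bound.

\section{Preliminaries}
Fix a differentiable convex $\ell:\R\to\R$. We call $\ell$ \emph{quadratic} if it is a polynomial of degree at most two. A \emph{data set} is a finite list of examples with features $x_\mu\in\R^d$, labels or offsets $y_\mu\in\R$, and weights $w_\mu>0$. We identify it with its convex objective
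\[
L(\theta)=\sum_\mu w_\mu\,\ell(\langle x_\mu,\theta\rangle-y_\mu).
\]
Positive combinations of data sets are data sets. We write $\one$ for the all-ones vector and $z_+=\max\{z,0\}$.

\subsection{The straight-through gradient method}
The \emph{grid} is a finite set $\Q\subset[-1,1]$ containing $\pm1$. The method iterates
\begin{equation}\label{eq:st}
\theta_{t+1}=\theta_t-\eta_t\widetilde\nabla L(s_t),\qquad s_t\in\Q^d,\qquad s_{t,i}=\sign(\theta_{t,i})\ \text{ whenever }|\theta_{t,i}|>1.
\end{equation}
When $|\theta_{t,i}|\le1$, the rounding may follow any rule that uses the past and fresh randomness. This covers BinaryConnect, rounding to the nearest level, and stochastic rounding.

The estimate $\widetilde\nabla L$ is either the full gradient or the unbiased estimate from a fresh minibatch of any size, sampled in proportion to the $w_\mu$. Step sizes are always deterministic, positive and bounded, with $\tau_t:=\sum_{k<t}\eta_k\to\infty$.

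\subsection{Fixed points}
By~\cite[Section 5.3]{BWL}, a vector $s^\star\in\{\pm1\}^d$ is a fixed point of batch BinaryConnect exactly when $s^\star_i\,\partial_iL(s^\star)\le0$ for all $i$. We call $s^\star$ a \emph{strict fixed point} if all these inequalities are strict. By convexity, it is then the unique minimizer of $L$ over $[-1,1]^d$, and hence over $\Q^d$.

\section{Programming the straight-through method with convex data}\label{sec:program}
Our constructions use the following assumption.
\begin{assumption}\label{ass}
The loss $\ell$ is not quadratic, and either $\Q=\{\pm1\}$ or $\ell$ is Lipschitz.
\end{assumption}
We call a map $\Q^d\to\R^d$ \emph{realizable} if it is the restriction of $\nabla L$ for some data set $L$.

\subsection{Levers}
A \emph{lever} is a realizable field on two coordinates of the form
\[
(s,t)\mapsto(a,-b)\,(ps-qt),\qquad a,b,p,q>0.
\]
It reads its two weights in the ratio $p/q$ and pushes them in the ratio $a/b$. Its \emph{type} is the vector $(\log(a/b),\log(p/q))$. For the square loss the two ratios are always equal.

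\begin{lemma}\label{lem:lever}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] there are two levers with linearly independent types;
\item[(ii)] some field $(a,b)(ps+qt)$ with $a,b,p,q>0$ is realizable;
\item[(iii)] the one-coordinate field $s\mapsto\beta s+r$ is realizable for all $\beta>0$ and $r\in\R$.
\end{enumerate}
\end{lemma}

\subsection{Chains of levers}
Types add along a chain of levers, so by (i) we can control the two ratios separately. In particular, one end of a chain can drive the other while hardly feeling it. A convexity argument then removes the remaining error.

\begin{lemma}[Exact realization]\label{lem:real}
Under Assumption~\ref{ass}, let $I$ be a finite set of \emph{terminals} and let $K\in\R^{I\times I}$. There are a finite set $A$ of \emph{auxiliary} coordinates and a matrix $M$ indexed by $I\cup A$ such that:
\begin{enumerate}
\item[(a)] for every $r$, the field $Ms+r$ is realized by a data set with at most two nonzero features per example, in which each coordinate is the only nonzero feature of some example;
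\item[(b)] $DM_{AA}$ is symmetric positive definite for some positive diagonal $D$;
\item[(c)] $G:=-M_{AA}^{-1}M_{AI}$ has positive entries and row sums less than $1$;
\item[(d)] $M_{II}+M_{IA}G=K$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Universality]\label{thm:univ}
Under Assumption~\ref{ass}, let $F:\Q^I\to\R^I$ be affine, or arbitrary if $\ell$ is Lipschitz. There is a data set on a set of coordinates containing $I$ such that, from every start, \eqref{eq:st} almost surely satisfies
\[
\theta_{t,I}=\theta_{0,I}-\sum_{k<t}\eta_kF(s_{k,I})+O(1+\tau_t^{2/3}).
\]
With full gradients the error is $O(1)$.
\end{theorem}

\begin{remark}
For the logistic loss, $F$ can be the gradient of any deep network, or a field that is no gradient at all. The two lemmas are proved in Appendix~\ref{app:real}, and the theorem in Appendix~\ref{app:easy}.
\end{remark}

\section{Theoretical analysis}
We now assume that a strict fixed point exists and ask whether it is found. The proofs are in Appendix~\ref{app:proofs}.

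\subsection{A convergence theorem for the square loss}\label{sec:square}
\begin{theorem}\label{thm:square}
Let $\ell$ be quadratic, and let $L$ have a strict fixed point $s^\star$. From every start, almost surely $s_t=s^\star$ for all large $t$.
\end{theorem}

\begin{remark}
The proof is a potential argument in the style of the perceptron convergence theorem. It uses the symmetry of the Hessian, which is the property that levers break.
\end{remark}

\subsection{Undecidability for the other losses}\label{sec:undec}
A \emph{two-counter machine} has finitely many states and two nonnegative integer counters. At each step it reads its state and which counters are zero. It then changes its state, and changes each counter by at most one. On input $n$ the counters start at $(n,0)$. We make the halting state absorbing. There is such a machine for which halting on input $n$ is undecidable~\cite{Minsky}.

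\begin{theorem}[Undecidability]\label{thm:main}
Under Assumption~\ref{ass}, fix a two-counter machine and $\delta\in(0,1)$. There are a dimension $d$, a constant $c>0$, finitely many data sets $L^{(i)}$ on $\R^d$ with at most two nonzero features per example, and positive rationals $a_i(n)$ computable from $n$, with the following properties.

For every $n\ge0$, the vector $\one$ is a strict fixed point of $L_n=\sum_ia_i(n)L^{(i)}$. Run \eqref{eq:st} on $L_n$ from $\theta_0\sim N(0,I_d)$, with any non-summable step sizes $\eta_t\le c(n+1)^{-6}$. Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] if the machine does not halt on input $n$, then $s_t\ne\one$ for every $t$;
\item[(b)] if it halts after $k$ steps, then $s_t=\one$ for all large $t$, but $s_t\neq\one$ for $t<2^k$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take an undecidable machine and $\delta=0.01$. No algorithm can tell success probability at least $0.99$ from success probability at most $0.01$, even though the optimum is known in advance. On the successful instances, no computable function of $n$ bounds the median number of iterations needed.
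\end{remark}

\begin{remark}\label{rem:bias}
For $\ell(z)=\log(1+e^{-z})$ the theorem also holds with all $y_\mu=0$, at the price of a third nonzero feature per example. It therefore covers ordinary weighted logistic regression on every grid. See the end of Appendix~\ref{app:main}.
\end{remark}

\subsection{ProxQuant on the same instances}\label{sec:pq}
Batch ProxQuant~\cite{BWL} with the regularizer $R(\theta)=\sum_i\big||\theta_i|-1\big|$ and the linear homotopy is
\[
\theta_{t+1}=\operatorname{prox}_{\eta\lambda tR}\big(\theta_t-\eta\nabla L(\theta_t)\big).
\]
The prox step moves each coordinate toward its sign by $\eta\lambda t$, stopping if it arrives.

\begin{theorem}\label{thm:pq}
Let $\Q=\{\pm1\}$, and let $\ell$ be non-quadratic with $\ell''$ continuous, positive and bounded. The data sets of Theorem~\ref{thm:main} can be chosen so that the following also holds. Let $\beta$ be the smoothness constant of $L_n$. For every $n$, every $\theta_0$, every $\eta\in(0,1/\beta]$ and all sufficiently small $\lambda>0$, batch ProxQuant on $L_n$ has $\theta_t=\one$ for all large $t$.
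\end{theorem}

\section{Conclusion}
For linear models with binary weights and a differentiable convex loss, quadratic losses are the only ones for which one can decide whether unclipped straight-through training reaches a strict fixed point. Random initialization, small or decaying steps, minibatch noise and stochastic rounding do not change this.

The result concerns worst-case data and says nothing about how common such data are. It also uses unbounded latent weights, which serve as the memory of the machine. We leave open the complexity of clipped training, and the case of non-Lipschitz losses on multi-bit grids.

\appendix
\section{Proofs of the realization lemmas}\label{app:real}
We twice use the fact that a convex subset of $\R^k$ contains the interior of its closure.

\subsection{Proof of Lemma~\ref{lem:lever}}
\paragraph{Lipschitz losses}
We claim that
\begin{equation}\label{eq:interp}
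\text{for all }z_1<\dots<z_k\text{ and }v_1<\dots<v_k,\text{ some data set }f\text{ on }\R\text{ has }f'(z_i)=v_i\text{ for all }i.
\end{equation}
The attainable vectors $(f'(z_i))_i$ form a convex cone. Consider $f(z)=|a|^{-1}\ell(az-y)$. Fix $y$ with $\ell'(-y)\ne0$ and let $a\to0$ from either side. This puts all constant vectors in the closure of the cone.

Next take $y=az_0$ with $z_0\notin\{z_i\}$ and let $a\to\infty$. The derivative $\ell'$ has distinct finite limits at $\pm\infty$, so we obtain a constant plus an upward step at $z_0$. The closure thus contains all nondecreasing vectors. Strictly increasing vectors are interior to that set, which proves \eqref{eq:interp}.

Parts (ii) and (iii) follow at once, using $f(s+t)$ for (ii). For (i), choose positive $a\ne b$ such that $as-bt$ is injective on $\Q^2$. For $(p,q)$ near $(a,b)$, the value $ps-qt$ is a strictly increasing function of $as-bt$ on $\Q^2$. By \eqref{eq:interp}, some $f(as-bt)$ realizes the lever $(a,b,p,q)$. One choice with $p/q=a/b$ and one with $p/q\ne a/b$ give independent types.

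\paragraph{Binary weights}
Let $\psi_c(z)=\ell'(c+z)-\ell'(c-z)$. This function is odd, continuous and nondecreasing. Suppose every $\psi_c$ were linear. Then $\psi_c(3z)=3\psi_c(z)$ says that all third differences of $\ell'$ vanish. The continuous function $\ell'$ would be a polynomial of degree at most two, and hence affine by monotonicity. This is excluded, so we can fix $c$ with $\psi=\psi_c$ nonlinear.

For $z=as-bt$, the two examples $\ell(c+z)+\ell(c-z)$ have gradient $(a,-b)\psi(z)$. Since $\psi$ is odd, on $\{\pm1\}^2$ we have
\[
\psi(as-bt)=ps-qt,\qquad\text{where }p+q=\psi(a+b),\quad p-q=\psi(a-b).
\]
Put $u=a-b$ and $v=a+b$. Every pair $0<u<v$ with $0<\psi(u)<\psi(v)$ gives a lever, of type
\[
2\big(\artanh(u/v),\ \artanh(\psi(u)/\psi(v))\big).
\]
Suppose all these types were multiples of $(1,\alpha)$ for one $\alpha>0$. Fix $v$ with $\psi(v)>0$. The admissible $u$ form a nonempty open interval, and $\psi$ vanishes at its left endpoint. On this interval
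\[
\psi(u)=\psi(v)\tanh(\alpha\artanh(u/v)),
\]
so the left endpoint is $0$. Hence $\psi>0$ on $(0,\infty)$, and $\psi'(0+)=\alpha\psi(v)/v$ for every $v>0$. This makes $\psi$ linear, a contradiction. So (i) holds, and replacing $t$ by $-t$ gives (ii).

For (iii), fix $y$ with $\ell'(-y)\neq0$. On $\{\pm1\}$ the example $\ell(as-y)$ has gradient $r_a+\beta_as$ with $\beta_a\ge0$. As $a\to0$, we have $r_a/a\to\ell'(-y)$ and $\beta_a/a\to0$. If $r\neq0$, a small $a$ of the appropriate sign, with weight $r/r_a$, gives $r+\beta's$ with $0\le\beta'<\beta$. The remaining slope comes from a multiple of $\ell(c+vs)+\ell(c-vs)$, whose gradient is $v\psi(v)s$. \qed

\subsection{Proof of Lemma~\ref{lem:real}}
Property (a) holds whenever $M$ is a sum of the two-coordinate fields of Lemma~\ref{lem:lever} and a positive diagonal matrix, by part (iii) of that lemma. The matrices $K$ for which the lemma holds form a convex cone $\mathcal K$, since we can scale constructions and add them with disjoint auxiliary sets.

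The cone contains a matrix with all entries positive: take $A=\emptyset$, use field (ii) on every pair, and add a positive diagonal. It therefore suffices to show that $-e_ie_j^\top\in\overline{\mathcal K}$ for all $i,j\in I$, including $i=j$. Then $\mathcal K$ is dense and convex, so it is the whole space.

Exchanging the two coordinates of a lever negates its type. Sums of types therefore contain a full-rank lattice in $\R^2$. Given a small $\varepsilon>0$, we can choose levers $(a_k,b_k,p_k,q_k)$ for $k=1,\dots,\nu$, with $\nu\ge2$, such that
\[
\Phi_k=\prod_{l\le k}\frac{a_l}{b_l},\qquad R_k=\prod_{l\le k}\frac{p_l}{q_l}
\]
satisfy $\Phi_\nu\le\varepsilon$ and $R_\nu\ge1/\varepsilon$. Order the levers by increasing $p_k/q_k$. Then $R_k<R_\nu$ for all $k<\nu$.

Place lever $k$, with weight $w_k$, between nodes $k-1$ and $k$. Node $0$ is terminal $j$, node $\nu$ is terminal $i$, and $A=\{1,\dots,\nu-1\}$. For real node values $x_k$, put $\xi_k=x_k/R_k$ and
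\[
J_k=\Phi_{k-1}a_kw_k(p_kx_{k-1}-q_kx_k)=c_k(\xi_{k-1}-\xi_k),\qquad c_k=\Phi_{k-1}R_{k-1}a_kp_kw_k.
\]
The $c_k$ can be any positive numbers. The linear field of the chain equals
\[
J_1\ \text{ at node }0,\qquad (J_{k+1}-J_k)/\Phi_k\ \text{ at }k\in A,\qquad -J_\nu/\Phi_\nu\ \text{ at node }\nu.
\]
Thus $\operatorname{diag}(\Phi)M_{AA}\operatorname{diag}(R)$ is the Dirichlet Laplacian of a path with conductances $c_k$. This gives (b) with $D=\operatorname{diag}(\Phi_k/R_k)$. It also shows that $M_{AA}^{-1}$ has positive entries.

Setting $x_A=Gx_I$ makes the field vanish on $A$, so all the $J_k$ are equal. Take $c_1=\Phi_\nu$ and let $c_2,\dots,c_\nu\to\infty$. In the limit,
\[
x_k=\frac{R_k}{R_\nu}x_\nu\quad(k\in A),\qquad J_k=\Phi_\nu\Big(x_0-\frac{x_\nu}{R_\nu}\Big).
\]
So for large finite conductances the row sums of $G$ are below $1$, and $M_{II}+M_{IA}G=-e_ie_j^\top+O(\varepsilon)$.

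Finally, add a small positive diagonal, and a lever of small weight from each terminal to node $1$. The last two conclusions persist by continuity, and so does the positivity of $M_{AA}^{-1}$. Only the diagonal of $M_{AA}$ has changed, and it has increased, so (b) persists. Every column of $-M_{AI}$ is now nonnegative and nonzero, so $G$ has positive entries. \qed

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Passing to continuous time}
Put $s(\tau)=s_t$ for $\tau\in[\tau_t,\tau_{t+1})$, and
\[
\bar\theta(\tau)=\theta_0-\int_0^\tau\nabla L(s(\sigma))\,d\sigma.
\]
Dots denote derivatives in $\tau$. For a positive nondecreasing function $e_0$, a run has \emph{tolerance} $e_0$ if $s_i(\tau)=\sign\bar\theta_i(\tau)$ whenever $|\bar\theta_i(\tau)|>e_0(\tau)$. Noise, step sizes and rounding enter the proofs only through the tolerance.

\begin{lemma}\label{lem:noise}
Let $B$ bound $\|\widetilde\nabla L\|_\infty$ on $\Q^d$, and fix $\theta_0$. For $\tau\in[\tau_t,\tau_{t+1})$ let $\Xi(\tau)=\|\bar\theta(\tau)-\theta_t\|_\infty$.
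\begin{enumerate}
\item[(i)] Almost surely $\Xi(\tau)=O(1+\tau^{2/3})$. With full gradients, $\Xi(\tau)=O(1)$.
\item[(ii)] There is $c=c(d,B,\delta)>0$ such that, if $T\ge1$ and $\eta_t\le c/T$, then with probability at least $1-\delta$ we have $\Xi(\tau)\le1+(\tau/T)^{2/3}$ for all $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\eta=\sup\eta_t$. Up to an error of $\bar\eta B$, each coordinate of the difference is a martingale with increments at most $2B\eta_t$. Also $\sum_{k<t}\eta_k^2\le\bar\eta\tau_t$. By the maximal Azuma inequality, the probability that some coordinate of the martingale exceeds $2^{2j/3}/2$ in modulus while $\tau_t\le2^{j+1}T$ is at most
\[
2d\exp\big(-2^{j/3}/(64B^2\bar\eta T)\big).
\]
Summing over $j\ge0$ gives (ii). The Borel--Cantelli lemma with $T=1$ gives (i).
\end{proof}
By \eqref{eq:st}, adding $1$ to either bound gives a tolerance.

\begin{lemma}\label{lem:sym}
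Suppose that, from some time on, $\dot{\bar\theta}=-M(s-s^\star)-g$. Assume that $DM$ is symmetric positive semidefinite for a positive diagonal $D$, that $s^\star\in\{\pm1\}^d$, and that $s^\star_jg_j<0$ for all $j$. If the tolerance is $o(\tau)$, then $s(\tau)=s^\star$ for all large $\tau$.
\end{lemma}
\begin{proof}
Let $w$ be an antiderivative of $s-s^\star$. Then $\bar\theta=\theta'-\tau g-Mw$ for a constant $\theta'$. If $s_j\ne s_j^\star$, then $s_j-s_j^\star$ has sign $-s_j^\star$, and $s^\star_j\bar\theta_j\le e_0$. Hence
\[
\frac{d}{d\tau}\,\frac{w^\top DMw}{2}=\sum_jD_j(s_j-s_j^\star)(\theta'_j-\tau g_j-\bar\theta_j)\le\sum_jD_j|s_j-s_j^\star|\big(|\theta_j'|+e_0(\tau)-\tau|g_j|\big).
\]
The right side is eventually nonpositive. So $w^\top DMw$ is bounded, and therefore so is $Mw$. Thus $\bar\theta=-\tau g+O(1)$, and $\sign(-g)=s^\star$.
\end{proof}

\begin{lemma}\label{lem:aux}
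Let $M_{AA}$ satisfy Lemma~\ref{lem:real}(b), and let $\mu>0$. There are $C,\kappa_0>0$, depending only on $M_{AA}$ and $\mu$, with the following property. Suppose the run has tolerance $e_0$, and $\zeta=\bar\theta_A$ satisfies
\[
\dot\zeta=-\omega\big[M_{AA}(s_A-\bar s)-\gamma\one\big],\qquad \omega>0,\quad\gamma\ge0,\quad\|\bar s(\tau)\|_\infty\le1.
\]
Let $Y(\tau)$ be the time in $[0,\tau]$ during which $\|\bar s\|_\infty>1-\mu$. Then for every positive $\kappa\in[\gamma,\kappa_0]$,
\[
\|\zeta(\tau)\|_\infty\le C\big(\|\zeta(0)\|_\infty+e_0(\tau)/\kappa+\kappa\omega Y(\tau)\big).
\]
\end{lemma}
\begin{proof}
The matrix $DM_{AA}^{-1}=D(DM_{AA})^{-1}D$ is symmetric positive definite. Let $\|\cdot\|$ be the norm it defines. Since $\zeta_js_j\ge|\zeta_j|-2e_0$, there are constants $c',C'>0$ with
\[
\frac1{2\omega}\frac{d}{d\tau}\|\zeta\|^2=-\zeta^\top D(s_A-\bar s)+\gamma\,\zeta^\top DM_{AA}^{-1}\one\le-c'(1-\dot Y)\|\zeta\|+C'e_0+C'\gamma\|\zeta\|.
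\]
Take $\kappa_0=c'/(2C')$. Whenever $\|\zeta\|\ge e_0/\kappa$, we get $\frac d{d\tau}\|\zeta\|\le2C'\kappa\omega\dot Y$. Integrate from the last time at which $\|\zeta\|\le e_0/\kappa$, or from $0$ if there is none.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:univ} and~\ref{thm:square}}\label{app:easy}
For Theorem~\ref{thm:square}, apply Lemmas~\ref{lem:noise}(i) and~\ref{lem:sym} with $M=\nabla^2L$, $D$ the identity, and $g=\nabla L(s^\star)$.

For Theorem~\ref{thm:univ}, first let $F(s_I)=Ks_I+r_I$. Realize $Ms+r$ by Lemma~\ref{lem:real}, with $r_A=0$, and put $N=M_{IA}M_{AA}^{-1}$. By (d), $\nabla_IL-N\nabla_AL=F(s_I)$ on the grid. Therefore
\[
\bar\theta_I(\tau)=\theta_{0,I}-\int_0^\tau F(s_I)+N\big(\bar\theta_A(\tau)-\theta_{0,A}\big).
\]
Lemma~\ref{lem:aux} applies with $\bar s=Gs_I$ and $\gamma=0$. By (c), we have $Y=0$ for small $\mu$. So the last term is $O(e_0)$, and Lemma~\ref{lem:noise}(i) gives the claim.

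Now let $\ell$ be Lipschitz and $F$ arbitrary. Choose a basis $a_k$ of $\R^I$ such that each $\langle a_k,\cdot\rangle$ is injective on $\Q^I$. Then $F(s)=\sum_ka_k\phi_k(\langle a_k,s\rangle)$ for some functions $\phi_k$ on finite sets. For large $\lambda$, every $\phi_k(z)+\lambda z$ is strictly increasing. By \eqref{eq:interp}, the field $F(s)+\lambda\sum_ka_ka_k^\top s$ is realizable. Add the previous construction with $K=-\lambda\sum_ka_ka_k^\top$ and $r=0$. \qed

\subsection{A relay circuit that runs a counter machine}
A \emph{circuit} consists of real \emph{variables} and of \emph{relays}. A relay has an \emph{argument} $\varphi$, which is a linear form in the variables, and an \emph{output} $s\in\Q$. It is \emph{on} if $s=1$ and \emph{off} if $s=-1$. We write $\on\varphi=(1+s)/2$. The velocity of each variable is an affine function of the outputs, and time $\tau$ is one of the variables.

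The relays have \emph{tolerance} $e$ if each is on when $\varphi>e(\tau)$ and off when $\varphi<-e(\tau)$. Nothing is assumed in between. We will need to handle a tolerance of order $\tau^{2/3}$, so we store the counters in a unit that grows like $\tau^{5/6}$.

\paragraph{One machine step}
Encode a configuration with unit $u>0$ as
\[
X=(u,n_1,n_2,(p_q)_q)=u\cdot(1,\ \text{counter}_1,\ \text{counter}_2,\ \text{indicator vector of the state}).
\]
The function $\operatorname{cl}(z)=(3z-u)_+-(3z-2u)_+$ is $0$ for $z\le u/3$ and is $u$ for $z\ge2u/3$. Put $z_i^1=\operatorname{cl}(n_i)$ and $z_i^0=u-z_i^1$. For each state $q$ and each $(\epsilon_1,\epsilon_2)\in\{0,1\}^2$, form
\[
\big(\operatorname{cl}(p_q)+z_1^{\epsilon_1}+z_2^{\epsilon_2}-2u\big)_+.
\]
Suppose each coordinate of $X$ is within $u/4$ of an encoding with the same unit. Then the quantity for the current state and zero pattern equals $u$, and all the others vanish.

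Taking linear combinations, we obtain a network $f$ with two hidden ReLU layers and no biases. On such $X$, the network preserves $u$, outputs exactly $u$ times the next state indicator, and adds exactly $u$ times the required increment to each $n_i$.

\paragraph{The core circuit}
The \emph{clock} has variables $c_1,c_2$. With $s_1,s_2$ the outputs of relays with arguments $c_1,c_2$, it obeys
\begin{equation}\label{eq:clock}
\dot c_1=62s_1-63s_2,\qquad \dot c_2=63s_1+62s_2.
\end{equation}
For each $b\in\{0,1\}$ there are a \emph{gate} $h_b$, a \emph{bank} of registers $X^b$, and a copy of the hidden units of $f$ that reads bank $1-b$. Their velocities are
\begin{align}
\dot h_b&=126\,\Gamma\big(2\on{\Gamma(\tau-(-1)^bc_2)-h_b}+2\on{-h_b}-1\big),\label{eq:gate}\\
\dot x&=2\on{\phi_x-x}+2\on{-x}-1&&\text{for a hidden unit }x,\label{eq:hidden}\\
\dot x&=\on{\phi_x-x-h_b}-\on{x-\phi_x-h_b}&&\text{for a register }x\text{ of bank }b.\label{eq:reg}
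\end{align}
For a hidden unit, $\phi_x$ is its preactivation. For a register, $\phi_x$ is $5^5$ times the corresponding output of $f$. Both are linear in bank $1-b$ and in the earlier hidden units of copy $b$. The \emph{readout} is
\[
\chi=p^1_{\rm halt}-u^1/2-h_0,
\]
where the superscript refers to bank $1$.

Fix an integer $\Gamma$ with the following property. If all registers and hidden units are at most $3\tau$ in modulus, then $|p^1_{\rm halt}-u^1/2|$ and every $|\phi_x-x|$ are at most $(\Gamma/2-1)\tau$.

The clock, gates, registers and hidden units are the \emph{core variables}. Let $S=C_S(n+1)$, where $C_S$ is a large integer depending only on the machine. Each core variable $x$ has a \emph{launch value} $\hat x$. It is $124$ for $c_1$ and $\Gamma$ for both gates. On bank $1$ it is the encoding of the initial configuration with unit $1/S$. It is $0$ elsewhere.

\begin{lemma}\label{lem:core}
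For every $C'>0$ there is $C_T$, independent of $n$, with the following property. Let $t_0\ge C_T(n+1)^6$ and $x(t_0)=t_0\hat x$ for all core variables. Suppose \eqref{eq:clock}--\eqref{eq:reg} hold with tolerance $e(\tau)=C'\tau^{2/3}$ on an interval starting at $t_0$. Put
\[
t_k=5^{6k}t_0,\qquad U_k=5^{5k}t_0/S,
\]
and let $k^\star\le\infty$ be the halting time of the machine. Then, on that interval, $\chi(\tau)\le-3e(\tau)$ for $\tau<t_{k^\star}$, and $\chi(2t_k)\ge U_k/5$ for all even $k\ge k^\star$.
\end{lemma}
\begin{proof}
Every estimate below uses only the past, so the length of the interval plays no role. Implied constants depend only on the machine and $C'$.

\emph{Clock.} Equation \eqref{eq:clock} is invariant under quarter turns. Suppose that at time $\sigma_j$ the clock is on a half-axis, say at $(\varrho_j,0)$, with $100\le\varrho_j/\sigma_j\le150$. Let $\bar e=e(200\sigma_j)$.

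While $c_1>\bar e$ we have $\dot c_2\ge1$, so $c_2>\bar e$ after time $\bar e$. The velocity is then exactly $(-1,125)$ until $c_1=\bar e$. After that $\dot c_1\le-1$, and the next half-axis is reached within time $\bar e$. Both speeds are always at most $125$. Hence the path stays within $O(\bar e)$ of the straight motion with velocity $(-1,125)$, and
\[
\sigma_{j+1}=\sigma_j+\varrho_j+O(\sigma_j^{2/3}),\qquad \varrho_{j+1}=125\varrho_j+O(\sigma_j^{2/3}).
\]
We start from $\sigma_0=t_0$ and $\varrho_0=124t_0$, and the relative errors form a geometric series. By induction, $\sigma_j$ and $\varrho_j/124$ both equal $125^jt_0(1+O(t_0^{-1/3}))$, uniformly in $j$.

So $c(\tau)$ is within $O(t_0^{-1/3}\tau)$ of the error-free spiral. On that spiral, $(-1)^kc_2$ is nonnegative on $[t_k,t_{k+1}]$ and equals $125(\tau-t_k)$ on $[t_k,125t_k]$. For large $C_T$ it follows that
\[
(-1)^kc_2\ge-\tau/2\ \text{ on }[t_k,t_{k+1}],\qquad(-1)^kc_2\ge\tau\ \text{ on }[2t_k,125t_k].
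\]

\emph{Gates.} The target $\Gamma(\tau-(-1)^bc_2)_+$ is $126\Gamma$-Lipschitz. By \eqref{eq:gate}, $h_b$ moves toward it at speed at least $126\Gamma$ whenever their distance exceeds $e$. They agree at $t_0$, so their distance never exceeds $e$. In particular, $h_b\ge-e$ at all times.

Call $[t_k,t_{k+1}]$ \emph{round} $k$, and let $b\equiv k\pmod 2$. Then
\[
h_{1-b}\ge\Gamma\tau/2-e\ \text{ throughout round }k,\qquad|h_b|\le e\ \text{ on }[2t_k,125t_k].
\]

\emph{One round.} Registers and hidden units start at modulus at most $t_0$ and have speed at most $3$. They are therefore always at most $3\tau$ in modulus. By the choice of $\Gamma$, all relays that write to bank $1-b$ are off during round $k$. That bank has a constant value, which we call $X_k$.

Assume for now that the exact hidden values of $f$ at $X_k$, and the entries of $5^5f(X_k)$, are at most $t_k$ in modulus. Let $\bar e=e(t_{k+1})$. By \eqref{eq:hidden}, a hidden unit moves toward $(\phi_x)_+$ at speed at least $1$ when it is more than $\bar e$ away. The first layer is thus within $\bar e$ of its exact values from time $5t_k$ to the end of the round. The second layer is within $O(\bar e)$ of its exact values from time $25t_k$.

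On $[25t_k,125t_k]$, a register of bank $b$ moves toward $\phi_x$ at speed $1$ when it is more than $2\bar e$ away. It has at most $76t_k$ to travel, so it arrives within $O(\bar e)$ of its exact value. For the rest of the round it cannot move away from $\phi_x$ when more than $2\bar e$ away, because $h_b\ge-\bar e$. Hence
\begin{equation}\label{eq:step}
\|X_{k+1}-5^5f(X_k)\|_\infty\le\varepsilon_kU_{k+1},\qquad\varepsilon_k=O\big(St_0^{-1/3}5^{-k}\big).
\end{equation}

\emph{All rounds.} Let $u_k$ be the unit of $X_k$. We show by induction that $|u_k/U_k-1|\le1/10$, and that each coordinate of $X_k$ is within $u_k/4$ of the encoding of the $k$th configuration with unit $u_k$.

The counters are at most $n+k$. So the induction hypothesis bounds the exact values in round $k$ by $(n+k+2)U_k$ times a constant depending only on the machine. For large $C_S$ this is at most $t_k$, so \eqref{eq:step} applies. It has three consequences:
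\begin{itemize}
\item the ratio $u_k/U_k$ changes by at most $\varepsilon_k$;
\item the new state coordinates have error at most $2\varepsilon_kU_{k+1}$;
\item each counter error $(n_i-u_k\cdot\text{counter}_i)/U_k$ changes by at most $(n+k+2)\varepsilon_k$.
\end{itemize}
The sum $\sum_k(n+k+2)\varepsilon_k=O((n+1)^2t_0^{-1/3})$ is small for large $C_T$. This closes the induction.

\emph{Readout.} In odd rounds, $\chi\le-\tau+e$. In an even round $k<k^\star$, we have $\chi\le-u_k/4+e$. In an even round $k\ge k^\star$, we have $\chi(2t_k)\ge u_k/4-e(2t_k)$. Both $e(\tau)/\tau$ and $e(t_{k+1})/U_k=O(St_0^{-1/3})$ are small for large $C_T$, which gives the two claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We extend the core circuit so that it starts itself from a random point and turns every relay on after the machine halts. Let $T=C_T(n+1)^6$, where the integer $C_T$ is chosen last. All other constants are independent of $n$ and $C_T$. The letter $C$ may change from line to line.

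\paragraph{Step 1: the full circuit}
All variables start at $0$ at time $0$. For a relay $i$, its \emph{on-time} $O_i(\tau)=\int_0^\tau(1+s_i)/2$ is an admissible variable. We add $m$ \emph{timer} relays $j=1,\dots,m$, and three relays $\go$, $\dt$ and $\en$. The relay $\go$ starts the machine, $\dt$ detects that it has halted, and $\en$ then turns everything on.

Let the integer $V$ bound all speeds in \eqref{eq:clock}--\eqref{eq:reg} and all $|\hat x|$. To the velocity of each core variable $x$, add the \emph{clamp}
\begin{equation}\label{eq:clamp}
(2V+1)\Big(\on{\hat x\tau-x-(4V+2)O_\go}-\on{x-\hat x\tau-(4V+2)O_\go}\Big).
\end{equation}
Choose an integer $W$ such that $\chi$ and the arguments of all core and clamp relays change at rate at most $W-4$. Then add $WO_\en$ to the argument of every core and clamp relay. The new relays have arguments
\begin{align*}
\varphi_j&=\tau/T+O_j,&\varphi_\go&=2\textstyle\sum_{j=1}^mO_j-(2m-1)\tau,\\
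\varphi_\dt&=\chi+WO_\dt-2W(\tau-O_\go),&\varphi_\en&=\varphi_\dt-2\tau.
\end{align*}
Let $P$ be the set of all relays. The vector of arguments satisfies $\dot\varphi=v(s_P)$ for an affine map $v$. Its coefficients are rational, computable from $n$, and bounded uniformly in $n$ and $T$. Every coordinate of $v(\one)$ is at least $1$.

\paragraph{Step 2: the data}
Each relay will be one weight of the model. Expand $v$ in the elementary maps $s\mapsto s_je_i$ and $s\mapsto e_i$, and discard the coefficients that vanish for all $n$. To these maps assign the terminal sets $I=\{i,j,\en\}$ and $I=\{i,\en\}$, respectively.

Let $v^\circ$ be an elementary map or its negative, and write $v^\circ(s_I)=-K(s_I-\one)+v^\circ(\one)$. Apply Lemma~\ref{lem:real} to $K$ with fresh auxiliary coordinates, and put $N=M_{IA}M_{AA}^{-1}$. The \emph{block} for $v^\circ$ is a data set whose gradient on the grid is
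\[
M(s-\one)+g,\qquad g_A=-\gamma\one,\qquad g_I=-v^\circ(\one)-\gamma N\one.
\]
We obtain it for $\gamma\in(0,1)$ by mixing fixed data sets for $\gamma=0$ and $\gamma=1$. Blocks that differ only by a relabeling use the same construction, so the number of block types is bounded independently of $m$.

For a coefficient $a$ of $v$, include the block of its elementary map with weight $\omega=\Omega+a_+$, and the block of the negative map with weight $\omega=\Omega+(-a)_+$. Here $\Omega\ge1$ is any fixed integer. The sum of all the blocks is $L_n$.

In each block, $\nabla_I-N\nabla_A=-v^\circ(s_I)$ on the grid. Writing $\zeta=\bar\theta_A$ for the auxiliary part of a block, we obtain
\begin{equation}\label{eq:track}
\bar\theta_P(\tau)=\theta_{0,P}+\varphi(\tau)+\sum_{\rm blocks}N\big(\zeta(\tau)-\zeta(0)\big).
\end{equation}
Each $\zeta$ obeys the equation of Lemma~\ref{lem:aux} with $\bar s=\one+G(s_I-\one)$. By Lemma~\ref{lem:real}(c), we have $\|\bar s\|_\infty\le1$, with equality only if $s_I=\one$. The grid is finite, so for small $\mu$,
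\begin{equation}\label{eq:Y}
Y\le O_i\qquad\text{for every terminal }i\text{ of the block.}
\end{equation}

Let $\kappa_0$ be the smallest of the constants that Lemma~\ref{lem:aux} gives for the block types. The number $m$ is fixed in Step 3 and does not depend on $\Omega$, $\kappa$ or $\gamma$. Choose $\kappa\le\kappa_0$ so that $\sum_{\rm blocks}\|N\|_{\infty\to\infty}\,C\kappa\omega\le1/2$, with $C$ from that lemma. Then choose a rational $\gamma\in(0,\kappa]$ small enough that $\nabla L_n(\one)$ has negative entries and $\|\nabla L_n(\one)\|_2\le2\|v(\one)\|_2$. This is possible because the gradient equals $-v(\one)+O(\gamma)$ on $P$ and $-\omega\gamma$ elsewhere. So $\one$ is a strict fixed point.

\paragraph{Step 3: the random start}
Let $e_0(\tau)=3+(\tau/T)^{2/3}$. By Lemma~\ref{lem:noise}(ii), if $\eta_t\le c/T$ for a small $c\le1$, the run has tolerance $e_0$ with probability at least $1-\delta/3$. Assume that it does.

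A timer $j$ is a terminal of exactly six blocks, and no other timer belongs to them. Suppose their auxiliary coordinates start in $[-1,1]$. As long as $\tau\le T$ and the timer has always been off, \eqref{eq:track}, \eqref{eq:Y} and Lemma~\ref{lem:aux} with $\kappa_0$ give
\[
\bar\theta_j(\tau)\le\theta_{0,j}+C_0,
\]
where $C_0$ depends only on the block types. If also $\theta_{0,j}<-C_0-4$, the timer therefore stays off throughout $[0,T]$.

These conditions on $\theta_0$ hold independently for different timers, with a common positive probability. Fix $m$ so that they hold for at least one timer with probability at least $1-\delta/3$. This fixes $d$. Then fix $\rho$ so that $\|\theta_0\|_\infty\le\rho$ with probability at least $1-\delta/3$. The rest of the proof is deterministic on the intersection of the three events.

Every block has $\en$ as a terminal. By \eqref{eq:track}, \eqref{eq:Y} and the choice of $\kappa$, the relays have tolerance
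\[
E(\tau)=C_1(1+\tau^{2/3})+O_\en(\tau)/2.
\]
For large $C_T$ we have $E<\tau$ and $\dot E<1$ on $[T,\infty)$.

Using \eqref{eq:Y} with a timer as the terminal gives instead
\[
\bar\theta_j\ge\tau/T+O_j/2-Ce_0(\tau).
\]
The function $\tau/T-(C+1)e_0(\tau)$ tends to infinity and is bounded below uniformly in $T$. So timer $j$ is eventually on, and it is on whenever $O_j$ is at least a certain constant. Let $T_j$ be the first time $O_j$ reaches that constant. Then $O_j=(\tau-T_j)_++O(1)$ and $\max_jT_j\ge T$. Consequently
\[
\varphi_\go=r(\tau)+O(1),\qquad r(\tau)=2\sum_j(\tau-T_j)_+-(2m-1)\tau.
\]
The slope of $r$ is at most $-1$ before $\max_jT_j$ and is exactly $1$ afterwards. So $r$ has a unique positive zero $T_\go\ge2T$, and $r\le-\min\{\tau,T_\go-\tau\}$ on $[0,T_\go]$.

\paragraph{Step 4: launching the machine}
Since $\chi\le(W-4)\tau$ and $O_\dt\le\tau$, we always have
\begin{equation}\label{eq:safe}
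\varphi_\en\le\varphi_\dt\le-4\tau+2WO_\go.
\end{equation}
On $[0,T]$ we have $\varphi_\go\le-\tau+C$ and $E\le C_1(1+\tau^{2/3})+\tau/2$. So $\go$ is off on $[C,T]$. By \eqref{eq:safe}, $\dt$ and $\en$ are off on $[C,T]$ for a larger constant $C$. In particular, $O_\dt(T)\le C$ and $O_\en(T)\le C$.

Define
\[
\tau^\star=\inf\{\tau\ge T:\varphi_\dt(\tau)>E(\tau)\}.
\]
On $[T,\tau^\star]$ we have $\varphi_\en\le E-2\tau<-E$, so $\en$ is off. Hence $O_\en\le C$ on $[0,\tau^\star]$. On this interval, a function $e(\tau)=C_2(1+\tau^{2/3})$ dominates $E+WO_\en+|\varphi_\go-r|$. Thus the core and clamp relays have tolerance $e$ for their original arguments, and $\go$ has tolerance $e$ for the argument $r$. For large $C_T$, $\dot e<1/2$ on $[T,\infty)$.

Put $T'=T_\go+3e(T_\go)$ and $t_0=T'+5e(T')$. Up to time $\tau^\star$, the relay $\go$ is off on $[C,T_\go-2e(T_\go)]$ and is on from $T'$. So $O_\go(\tau)\le Ce(\tau)$ for $\tau\le\min\{t_0,\tau^\star\}$. By \eqref{eq:safe}, $\varphi_\dt<-E$ on $[T,\min\{t_0,\tau^\star\}]$. Hence $\tau^\star>t_0$, and $\dt$ is off on $[T,t_0]$.

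After $T'$ we have $\dot\varphi_\go=1>\dot E$, so $\go$ stays on forever. From then on, $\tau-O_\go$ is a constant, and it is at least $T/2$.

Now let $\Delta=x-\hat x\tau$ for a core variable $x$, and consider times up to $\tau^\star$. If $|\Delta|>(4V+2)O_\go+e$, the clamp \eqref{eq:clamp} makes $|\Delta|$ decrease. Since this threshold is nondecreasing,
\[
|\Delta|\le(4V+2)O_\go+e.
\]
Also $|\dot\Delta|\le4V+1$. So after $T'$, the quantity $(4V+2)O_\go-|\Delta|$ grows at rate at least $1$, from a value of at least $-e(T')$. It exceeds $e(\tau)$ from time $t_0$ on. Therefore all clamp relays are off on $[t_0,\tau^\star]$, and $\Delta(t_0)=O(t_0^{2/3})$.

\paragraph{Step 5: before halting}
Subtract the constants $\Delta(t_0)$ from the core variables. This leaves their velocities unchanged, and it shifts $\chi$ and each argument by $O(t_0^{2/3})$. Lemma~\ref{lem:core} applies to the shifted variables on $[t_0,\tau^\star]$, with a tolerance $C'\tau^{2/3}$ that dominates $e$ plus these shifts. The constant $C'$ does not depend on $C_T$, so we may take $C_T$ as large as that lemma requires.

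In the original variables, we get $\chi<-E$ on $[t_0,\tau^\star]$ for $\tau<t_{k^\star}$. As long as $\dt$ stays off,
\[
\varphi_\dt\le\chi+WC-WT\le\chi.
\]
So $\dt$ stays off until $t_{k^\star}$, and $\tau^\star\ge t_{k^\star}$.

Some timer is off on $[0,T]$, and $\en$ is off on $[T,\tau^\star]$. Hence $s(\tau)\ne\one$ for all $\tau<t_{k^\star}$. If $k^\star=\infty$, this proves (a). Since $\tau_t\le t$ and $t_{k^\star}\ge2^{k^\star}$, it also proves the lower bound in (b).

\paragraph{Step 6: after halting}
Let $k^\star<\infty$. If $\tau^\star$ were infinite, Lemma~\ref{lem:core} would give $\varphi_\dt(2t_k)\ge U_k/5-\text{const}$ for all even $k\ge k^\star$, with a constant independent of $k$. But $U_k$ grows like $5^{5k}$, whereas $E(2t_k)$ would grow like $5^{4k}$. This contradicts the definition of $\tau^\star$, so $\tau^\star<\infty$.

Thus $\varphi_\dt>E$ at some time after $t_0$. While this inequality holds, both $\dt$ and $\go$ are on, so $\dot\varphi_\dt\ge4>\dot E$. The inequality therefore holds forever. Then $\dot\varphi_\en\ge2$, so $\en$ is eventually on for good. After that, all core and clamp arguments grow at rate at least $4$. Hence $s_P=\one$ from some time on.

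From that time, each block obeys $\dot\zeta=-\omega M_{AA}(s_A-\one)+\omega\gamma\one$. By Lemma~\ref{lem:sym}, eventually $s_A=\one$ as well. This proves (b). \qed

\paragraph{Proof of Remark~\ref{rem:bias}}
Replace the offset of example $\mu$ by the feature $-y_\mu$ on one new coordinate. Add an example whose only feature is a $1$ on that coordinate. Since $\ell'<0$, a large enough weight on this example makes the new partial derivative at most $-\Lambda$ on the whole grid, for any prescribed $\Lambda$. In particular, $\one$ is still a strict fixed point.

Include the new coordinate in the event $\|\theta_0\|_\infty\le\rho$. Its quantized value is then $1$ at all times after $O((\rho+1)/\Lambda)$. From that time, the other partial derivatives are those of $L_n$. Before it, they differ from those of $L_n$ by a bound independent of $\Lambda$. For large $\Lambda$, the total effect on $\bar\theta$ is at most $1$.

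Lemma~\ref{lem:noise}(ii) gives the new run tolerance $e_0-1$. So the original coordinates, with $\bar\theta$ defined from $L_n$, still have tolerance $e_0$. The proof above applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:pq}}
Let $\mathcal B$ be the closed Euclidean ball of radius $1/2$ around $\one$. Every coordinate lies in a block of weight at least $\Omega$. By Lemma~\ref{lem:real}(a) and $\ell''>0$, the objective $L_n$ is $\mu$-strongly convex on $\mathcal B$ with $\mu=c_0\Omega$, where $c_0>0$ is independent of $n$, $\Omega$ and $\gamma$. The map $v$ does not depend on $\Omega$. So in Step 2 we can take $\Omega$ large enough that
\[
\|\nabla L_n(\one)\|_2\le2\|v(\one)\|_2\le\mu/4.
\]

The map $\Psi(\theta)=\theta-\eta\nabla L_n(\theta)$ is nonexpansive on $\R^d$ and $(1-\eta\mu)$-Lipschitz on $\mathcal B$. For $\theta\in\mathcal B$,
\[
\|\Psi(\theta)-\one\|_2\le(1-\eta\mu)\|\theta-\one\|_2+\eta\mu/4.
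\]
So $\Psi$ preserves $\mathcal B$ and the concentric ball of radius $1/4$. Its fixed point in the smaller ball is the unique minimizer of $L_n$ on $\R^d$. Gradient descent from $\theta_0$ converges to this point, and is within $1/3$ of $\one$ at some step $t_1$.

By nonexpansiveness, the ProxQuant iterate at step $t_1$ differs from the gradient descent iterate by at most $\eta\lambda t_1^2\sqrt d$. For small $\lambda$ it therefore lies in $\mathcal B$. On $\mathcal B$ all signs are positive, so the prox step moves every coordinate toward $1$. The iterates thus remain in $\mathcal B$, and $\theta_{t+1}=\one$ whenever $t\ge t_1$ and $\eta\lambda t\ge1/2$. \qed

\end{document}
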